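# Row-wise confidence regions for high-dimensional multi-task regression under a sharp sparsity condition

Claude

*Autonomous unpublished manuscript*

**Public summary**

- The Gaussian expansion of two-step projection is extended to any number of correlated responses, without sure screening or a sparse precision matrix.
- The minimax rate for testing a row of the coefficient matrix is determined.
- Many responses raise the admissible sparsity from order $n^{1/2}$ to order $n^{2/3}$, but low-degree polynomials cannot realize this gain.

**Abstract:** We study inference on a row of the coefficient matrix in Gaussian multi-task regression with $n$ observations and $p$ predictors. The number of responses is unrestricted, and the errors have an arbitrary unknown covariance with stable rank $r$. Let $s=o(n/\log p)$ be the row sparsity, and let $k$ be the smaller of $s$ and the sparsity of the design precision matrix. We combine two-step projection with a screening rule based on the operator norm. The resulting confidence balls have asymptotically exact coverage and the local power of the oracle ball when $k\log p=o(\min\{n^{1/2}r^{1/4},n^{2/3}\})$. A matching minimax lower bound shows that this order is sharp for every error covariance, provided $k\le p^\nu$ with $\nu<1/2$. A polynomial-time procedure and a low-degree lower bound indicate that the computational threshold remains at $n^{1/2}$, up to logarithms.

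**Keywords:** multi-task regression; confidence region; two-step projection; minimax testing; low-degree polynomials

## 1 Introduction

Studies in genomics and neuroimaging often regress many responses on common predictors and ask whether a given predictor affects any of them. With $p$ predictors and $q$ responses, this question concerns one row of a $p\times q$ coefficient matrix $B$. When $p$ exceeds the sample size $n$, the main obstacle is the bias caused by the other rows. Its size depends on the number $s$ of nonzero rows of $B$ and on the row sparsity $s^*$ of the design precision matrix.

For one response, debiased estimators are asymptotically normal when $s\log p=o(\sqrt n)$ [1, 2], and this order is necessary in general [3]. A sparse precision matrix allows $s$ to be replaced by $\min(s,s^*)$ [4, 5]. Mitra and Zhang [6] developed chi-square inference for groups of predictors.

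For several responses, Chevalier et al. [7] debiased the multi-task lasso. Ma, Li and Xu [8] used the hybrid orthogonalization of Li et al. [9] to allow many strong rows. Their Theorem 1 writes the estimation error as a Gaussian matrix plus a remainder that is negligible in every row. It assumes that $q$ is fixed, that the errors are i.i.d., that $s^*\log p=o(n)$, and that an independent screened set contains every strong row. The most general row-wise result we know for growing $q$ is due to Bellec and Romon [10]. For i.i.d. errors and unknown design covariance, their conditions include

$$sq+s\log(p/s)=o(n),\qquad \min(s,s^*)\sqrt{\{q+\log(p/s)\}\log p}=o(\sqrt n).\tag{1}$$

These conditions become stricter as responses are added.

We show that additional responses in fact relax the sparsity requirement. Our main theorem gives the expansion of Ref. [8] without the four assumptions just listed. For exactly sparse $B$ with $s\log p=o(n)$, we obtain asymptotically exact confidence balls for a row under the condition

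$$\min(s,s^*)\log p=o\big(\min\{n^{1/2}r^{1/4},\,n^{2/3}\}\big).\tag{2}$$

Here $r$ is the stable rank of the error covariance, which equals $q$ for i.i.d. errors. For example, take $q=n^{2/3}$ and ignore logarithms. Then (1) allows $\min(s,s^*)$ up to $n^{1/6}$, while (2) allows it up to $n^{2/3}$. We also prove that the order in (2) cannot be improved.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The $j$th row of $B$ is $b^j$, and $B^S$ consists of the rows in $S$. The $j$th column of $X$ is $x_j$, $X_S$ consists of the columns in $S$, and $P_S$ projects onto their span. A vector is $t$-sparse if it has at most $t$ nonzero entries. Put $\ell=\log p$. Unless stated otherwise, $c,C>0$ depend only on the constant $L$ in Condition 1. Limits hold along every sequence of parameters satisfying the assumptions, and are therefore uniform.

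## 2 Inference procedure via spectral screening and projection

### 2.1 Model setting

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, where

$$y=B^\top x+e,\qquad x\sim N(0,\Sigma),\qquad e\sim N(0,\Omega),$$

and $e$ is independent of $x$. Both covariance matrices are unknown and positive definite. Let $\Theta=\Sigma^{-1}=(\theta_{ij})$, and let $s_j$ be the number of nonzero off-diagonal entries in its $j$th row. Define

$$\sigma^2=\|\Omega\|_{\rm op},\qquad r=\|\Omega\|_F^2/\sigma^4\in[1,q],\qquad \kappa(t)=\sqrt{rt\ell}+t\ell .$$

A prescreened set $S_0$, possibly empty, is given. It is independent of the data, and we condition on it. We allow it to miss $s$ rows of arbitrary size. That is, we assume that for some unknown set $A$,

$$|A|\le s,\qquad \sum_{i\notin S_0\cup A}\|b^i\|\le R.\tag{3}$$

The setting of Ref. [8] has $s=0$ and $R=o(\ell^{-1/2})$. Ordinary row sparsity has $S_0=\varnothing$ and $R=0$.

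We split the data into two pilot samples of size $m$, marked by superscripts $(1)$ and $(2)$, and a main sample $Y=XB+E$ of size $N=n-2m$. If $s=0$, we take $m=0$ and $\hat S=S_0$ below, and read terms divided by $m$ as zero.

### 2.2 Two-step projection with spectral screening

**Step 1.** Let $\mathcal S$ be the family of sets obtained by adding $2s$ indices to $S_0$. Choose

$$\hat S\in\arg\min_{S\in\mathcal S}\ \max_{J\subset S^c,\ |J|=2s}\big\|(P^{(1)}_{S\cup J}-P^{(1)}_S)Y^{(1)}\big\|_{\rm op}.\tag{4}$$

**Step 2.** With $\lambda=4L^2\sqrt{\ell/N}$, let $z_j$ minimize $\|z\|$ subject to

$$z^\top x_j=1,\qquad z^\top x_i=0\ \ (i\in\hat S\setminus\{j\}),\qquad |z^\top x_i|\le\lambda\ \ (i\ne j).\tag{5}$$

If (5) is infeasible, take $z_j=x_j/\|x_j\|^2$. Set $\hat b^j=z_j^\top Y$ and $\tau_j=\|z_j\|$.

Step 2 is the hybrid orthogonalization of Refs. [8, 9], written as a variance minimization in the manner of Ref. [2]. Step 1 is motivated by the form of the bias. Omitted rows enter it through a single linear combination, so it is enough to control their operator norm. The noise adds nearly the same amount $\operatorname{tr}\Omega$ to the square of every norm in (4), and this amount cancels when sets are compared. Collier and Dalalyan [11] used a related subset search to estimate a sum of sparse Gaussian vectors.

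### 2.3 A refinement for sparse precision rows

Suppose $s_j\le k$ for a given $k$ with $1\le k\le s$. We then construct $z_j$ differently.

**Step 1.** On the first pilot sample, let $\tilde S$ minimize $\|(I-P_S^{(1)})Y^{(1)}\|_F$ over $\mathcal S$. Let $\tilde S_j$ be the least squares best subset of size $2k$ for regressing $x_j^{(1)}$ on the other predictors. Put $S=\hat S\cup\tilde S\cup\tilde S_j\cup\{j\}$.

**Step 2.** On the second pilot sample, put $V=(I-P_S^{(2)})X^{(2)}_{S^c}$, $d=m-|S|$, and

$$f(\delta)=d^{-2}\Big\{\|\delta^\top V^\top Y^{(2)}\|^2-d^{-1}\|(I-P_S^{(2)})Y^{(2)}\|_F^2\,\|V\delta\|^2\Big\}.$$

This estimates the squared bias caused by an error $\delta$ in the regression of $x_j$ on $X_{S^c}$.

**Step 3.** On the main sample, put $\Psi=(I-P_{S\setminus\{j\}})X_{S^c}$ and $\psi=(I-P_{S\setminus\{j\}})x_j$. Let $\varrho=C_1\sqrt{k\ell/m}$, with $C_1=C_1(L)$ sufficiently large. Let $(\hat U,\hat\zeta)$ minimize $\|U\|_F^2+N^2\varrho^2\zeta$ over $U\in\mathbb R^{N\times q}$ and $\zeta\ge0$, subject to

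$$f(\delta)\le N^{-2}\|\delta^\top\Psi^\top U\|^2+\zeta\|\delta\|^2\quad\text{for all $2k$-sparse }\delta.\tag{6}$$

Ties are broken without using the main-sample column $x_j$. Let $\hat\gamma$ minimize $\|(\psi-\Psi\gamma)^\top\hat U\|$ over $k$-sparse $\gamma$ with $\|\gamma\|\le\varrho$. Finally set

$$z_j=\frac{\psi-\Psi\hat\gamma}{x_j^\top(\psi-\Psi\hat\gamma)},$$

using $x_j/\|x_j\|^2$ if the denominator vanishes. Define $\hat b^j$ and $\tau_j$ as before.

Taking a union of selected sets follows the double selection of Belloni et al. [12]. Correcting the nodewise fit along an estimated predictor–response covariance was used for one response by Bradic et al. [5].

### 2.4 Confidence balls

Let $S$ be the set used by the estimator, so $S=\hat S$ in Section 2.2. Choose an orthonormal basis $a_1,\dots,a_{N-|S|}$ of the range of $I-P_S$, as a function of $X_S$ only. Let $\hat c_\alpha$ be the empirical $(1-\alpha)$-quantile of the numbers $\|a_i^\top Y\|^2$. The confidence ball is

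$$\mathcal C_j=\{b:\|\hat b^j-b\|^2\le\tau_j^2\hat c_\alpha\}.$$

It requires no estimate of $\Omega$.

## 3 Theoretical properties

We use two conditions.

**Condition 1.** The eigenvalues of $\Sigma$ lie in $[1/L,L]$ for a constant $L>1$. Moreover, $p\to\infty$ and $\ell=o(n)$.

**Condition 2.** Relation (3) holds and $|S_0|=o(n)$. If $s\ge1$, then also $m\le n/4$, $|S_0|+s\ell=o(m)$ and $|S_0|+8s<p$.

Neither condition restricts $q$, $\Omega$, the sparsity of $\Theta$, or the sizes of the rows in $A$. In place of sure screening, we bound what the screening leaves out.

**Proposition 1.** Assume Conditions 1 and 2 with $s\ge1$. With probability tending to one,

$$\|B^{\hat S^c}\|_{\rm op}^2\le C\Big\{\frac{\sigma^2\kappa(s)}m+\frac{R^2}s\Big\},\qquad \|B^{\tilde S^c}\|_F^2\le C\Big\{\frac{\sigma^2s\kappa(1)}m+\frac{R^2}s\Big\}.$$

Let $\mathcal F$ be the $\sigma$-field generated by the pilot samples and $X$.

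**Theorem 1.** Assume Conditions 1 and 2, and use the estimator of Section 2.2.

*Part a:* We have $\sqrt n(\hat B-B)=\Lambda+\Delta$, where $\Delta$ and $\hat\theta_{jj}=n\tau_j^2$ are $\mathcal F$-measurable and

$$\Lambda_{j\cdot}\mid\mathcal F\sim N(0,\hat\theta_{jj}\Omega),\qquad j=1,\dots,p.$$

*Part b:* With probability tending to one,

$$\|\Delta\|_{2,\infty}\le C\Big\{R\sqrt\ell+\sigma\sqrt{s\ell\,\kappa(s)/m}\Big\}.\tag{7}$$

Furthermore, $\max_jN\tau_j^2/\theta_{jj}\le1+o_P(1)$. If $s_j\ell=o(n)$, then $N\tau_j^2/\theta_{jj}\to1$ in probability.

Taking $s=0$, $\Omega=\sigma^2I$ and $R=o(\ell^{-1/2})$ gives the conclusions of Theorem 1 in Ref. [8], by convex programming and for every $q$. (The limit of $\sqrt n\tau_j$ is printed there as $\theta_{jj}^{-1/2}$. Rescaling $X$ shows that it should be $\theta_{jj}^{1/2}$.) When $m\asymp n$, the $s$ missed rows add a term of order

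$$\sigma\,\frac{s\ell+r^{1/4}(s\ell)^{3/4}}{\sqrt n}.$$

The refinement of Section 2.3 replaces $s$ by $k$ in this term.

**Theorem 2.** Assume Conditions 1 and 2, $\max(1,s_j)\le k\le s$ and $R\le\sigma s\sqrt{\ell/m}$. The estimator of Section 2.3 satisfies Part a of Theorem 1 for row $j$. Moreover, $N\tau_j^2/\theta_{jj}\to1$ in probability, and

$$\|\Delta_{j\cdot}\|=O_P\Big(\sigma\sqrt{nk\ell\,\kappa(k)}\big/m+\sigma\sqrt{s\kappa(1)/m}\Big).\tag{8}$$

The last term in (8) is always $o(\sigma r^{1/4})$. Since the remainder is independent of the standardized Gaussian term, this accuracy suffices for inference on a whole row.

**Corollary 1.** In Theorem 1 or 2, suppose the bound in (7) or (8) is $o(\sigma r^{1/4})$. Then $\mathbb P(b^j\in\mathcal C_j)\to1-\alpha$ for each fixed $\alpha\in(0,1)$.

Suppose also that $m=o(n)$ and $s_j\ell=o(n)$. Let $b$ be nonrandom, with $\mu=\sqrt{n/\theta_{jj}}\,(b^j-b)$ satisfying $\|\mu\|=O(\sigma r^{1/4})$. Then

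$$\mathbb P(b\in\mathcal C_j)=\mathbb P(\|g+\mu\|^2\le c_\alpha)+o(1),$$

where $g\sim N(0,\Omega)$ and $c_\alpha$ is the $(1-\alpha)$-quantile of $\|g\|^2$.

Thus $\mathcal C_j$ has the local power of the ball built by an oracle who knows $\Omega$ and observes a draw from $N(b^j,\theta_{jj}\Omega/n)$.

To obtain (2), let $S_0=\varnothing$, $R=0$, $s\ell=o(n)$ and $k=\min(s,s^*)$, where $s^*\ge\max(1,s_j)$. Condition (2) is equivalent to

$$\epsilon_n:=\max\Big\{\frac{k\ell\,\kappa(k)}{n\sqrt r},\ \frac{s\ell}n\Big\}\to0.$$

With $m=\lceil n\epsilon_n^{1/3}\rceil$, Corollary 1 applies through Theorem 1 if $s\le s^*$, and through Theorem 2 otherwise. The choice $m=\lfloor n/4\rfloor$ also gives exact asymptotic coverage, with twice the variance. Whenever $\log(p/s)\asymp\log p$, condition (1) implies these requirements.

We next show that (2) is sharp. Let $\mathcal M$ consist of the pairs $(B,\Sigma)$ such that Condition 1 holds, $B$ has at most $s$ nonzero rows, and $\max_js_j\le s^*$. For a given $\Omega$, which the tests $\phi$ may use, define

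$$\mathcal R(\rho)=\inf_\phi\Big\{\sup_{\mathcal M:\ b^j=0}\mathbb E\phi+\sup_{\mathcal M:\ \|b^j\|\ge\rho}\mathbb E(1-\phi)\Big\}.$$

**Theorem 3.** Let $s\ge2$, $s^*\ge1$, $8s<p$ and $s\ell=o(n)$. Suppose $k=\min(s,s^*)\le p^\nu$ for a constant $\nu\in(0,1/2)$. For any sequence of error covariances, put

$$\rho_n=\sigma\Big\{\frac{r^{1/4}}{\sqrt n}+\frac{k\log p}n+\frac{r^{1/4}(k\log p)^{3/4}}n\Big\}.$$

Then $\mathcal R(\rho)\to0$ if $\rho/\rho_n\to\infty$, and $\mathcal R(\rho)\to1$ if $\rho/\rho_n\to0$.

The first term is the oracle rate, and the second is familiar from one response [3, 4]. The third comes from weak rows that share an unknown direction in response space. The oracle rate is therefore attainable exactly when $k\ell=O(\min\{n^{1/2}r^{1/4},n^{2/3}\})$. Beyond this order, no confidence region can have both the coverage and the power in Corollary 1 uniformly over $\mathcal M$.

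The searches in (4) and Section 2.3 take exponential time. A fast alternative to (4) is a batched form of forward selection (compare Ref. [13]). Divide the first pilot sample into $\lceil C_2\ell\rceil$ nearly equal batches and start from $S=\varnothing$. On each batch, compute $v_i=(I-P_S)x_i$ for $i\notin S$, and add to $S$ the $s$ indices with the largest scores $\|v_i^\top Y\|^2/\|v_i\|^2$.

**Theorem 4.** *Part a:* Assume Conditions 1 and 2 with $S_0=\varnothing$, $R=0$ and $s\ge1$. Suppose $p\ge n$, $s\ell^2=o(m)$ and $\|B\|_F\le\sigma p^{a_0}$ for a constant $a_0>0$. If $C_2=C_2(L,a_0)$ is large enough, Theorem 1 holds for the forward-selected set, with (7) replaced by

$$\|\Delta\|_{2,\infty}\le C\sigma s\ell\sqrt{\kappa(1)/m}.$$

The conclusions of Corollary 1 then apply whenever $s^2\ell^3=o(m)$, for every $q$ and $\Omega$.

*Part b:* Under the assumptions of Theorem 3, let $1\le D\le n$ and $k\ell/(n^{1/2}D^{1/4})\to\infty$. Let $\mathbb P_0$ be the law with $B=0$ and $\Sigma=I$. There is a mixture $\mathbb P_1$ of laws in $\mathcal M$, all with $\|b^j\|=\rho$, where $\rho\sqrt n/(\sigma r^{1/4})\to\infty$, such that for large $n$,

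$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\operatorname{Var}_0f}$$

for every polynomial $f$ of degree at most $D$ in the data.

When $s\le s^*$, Part a removes the dependence on $q$ from (1) in polynomial time, at the cost of a logarithmic factor. Part b is an unconditional statement about polynomials. Under the low-degree heuristic [14], it is evidence that polynomial-time methods cannot go substantially beyond $k\approx\sqrt n$. Xie and Huang [15] found a different low-degree barrier for general linear functionals with one response.

## 4 Conclusions

Two-step projection extends to arbitrarily many correlated responses and to imperfect screening. Together with operator-norm screening and the refinement for sparse precision rows, it attains the minimax rate for testing a row. The gain over the square-root threshold concerns whole rows, and we make no such claim for a prespecified entry.

The procedures use Gaussianity and take the bounds $s$, $k$ and $L$ as inputs. The lower bounds require $k\le p^\nu$ with $\nu<1/2$. Removing these restrictions, and closing the logarithmic gap in Theorem 4, are left open.

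## References

[1] Zhang C-H, Zhang S S. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014, 76: 217–242.

[2] Javanmard A, Montanari A. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 2014, 15: 2869–2909.

[3] Cai T T, Guo Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.*, 2017, 45: 615–646.

[4] Javanmard A, Montanari A. Debiasing the lasso: Optimal sample size for Gaussian designs. *Ann. Statist.*, 2018, 46: 2593–2622.

[5] Bradic J, Fan J, Zhu Y. Testability of high-dimensional linear models with non-sparse structures. arXiv:1802.09117, 2018.

[6] Mitra R, Zhang C-H. The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Stat.*, 2016, 10: 1829–1873.

[7] Chevalier J-A, Gramfort A, Salmon J, Thirion B. Statistical control for spatio-temporal MEG/EEG source imaging with desparsified multi-task Lasso. arXiv:2009.14310, 2020.

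[8] Ma Y, Li Y, Xu J. Confidence intervals for high-dimensional multi-task regression. *JUSTC*, 2023, 53(4): 0403.

[9] Li Y, Zheng Z, Zhou J, Zhu Z. High-dimensional inference via hybrid orthogonalization. arXiv:2111.13391, 2021.

[10] Bellec P C, Romon G. Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828, 2021.

[11] Collier O, Dalalyan A S. Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495, 2017.

[12] Belloni A, Chernozhukov V, Hansen C. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.*, 2014, 81: 608–650.

[13] Kolar M, Xing E P. Ultra-high dimensional multiple output learning with simultaneous orthogonal matching pursuit: A sure screening approach. arXiv:1012.3880, 2010.

[14] Kunisky D, Wein A S, Bandeira A S. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

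[15] Xie J, Huang D. Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360, 2026.

[16] Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000, 28: 1302–1338.

[17] Laurent B, Loubes J-M, Marteau C. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.*, 2012, 6: 91–122.

[18] Hoeffding W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963, 58: 13–30.

[19] Bandeira A S, Banks J, Kunisky D, Moore C, Wein A S. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. In: *Conference on Learning Theory*, 2021.

## Appendix

### A.1 Auxiliary lemmas

By Lemma 1 of Ref. [16], if $g\sim N(0,Q)$, then with probability at least $1-2e^{-x}$,

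$$\big|\|g\|^2-\operatorname{tr}Q\big|\le2\|Q\|_F\sqrt x+2\|Q\|_{\rm op}x.\tag{A1}$$

On this event, $\|g\|^2\le2\operatorname{tr}Q+3\|Q\|_{\rm op}x$. The unit sphere of $\mathbb R^t$ has a $1/4$-net of at most $9^t$ points. The norm of a linear map or of a quadratic form is at most twice its largest absolute value on such a net.

Fix a set $S$ and a sample of size $d+|S|$, and put $V=(I-P_S)X_{S^c}$. Write $V$ in an orthonormal basis of the range of $I-P_S$ that depends only on $X_S$. The result is a matrix $Z$ with $d$ independent $N(0,\Gamma_S)$ rows, where $\Gamma_S=(\Theta_{S^c,S^c})^{-1}$ is the conditional covariance given the predictors in $S$. Its eigenvalues lie in $[1/L,L]$.

**Lemma A.1.** Let $H$ be fixed and $t\ell=o(d)$. With probability at least $1-C/p$, every $t$-sparse unit vector $\delta$ satisfies $d/(2L)\le\|V\delta\|^2\le2Ld$ and

$$\|\delta^\top(V^\top V/d-\Gamma_S)H\|\le C\big(\|H\|_F+\sqrt{t\ell}\,\|H\|_{\rm op}\big)/\sqrt d.$$

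*Proof.* Fix $\delta$, and put $g=Z\delta$, $v=\delta^\top\Gamma_S\delta$ and $\mu=\delta^\top\Gamma_SH$. Then $ZH=g\mu/v+Z'$, where $Z'$ is independent of $g$ and has i.i.d. Gaussian rows with covariance at most $H^\top\Gamma_SH$. Hence

$$\delta^\top(Z^\top Z/d-\Gamma_S)H=\{\|g\|^2/(dv)-1\}\mu+g^\top Z'/d.$$

Apply (A1) with $x=4t\ell$ to $g$ and to $g^\top Z'/\|g\|$. The factor in braces is at most $C\sqrt{t\ell/d}$ in absolute value, and the second term obeys the stated bound. A union bound over the nets of all supports, at most $(9p)^t$ points in total, proves both claims. ∎

**Lemma A.2.** Let $M$ be fixed and let $E$ have independent $N(0,\Omega)$ rows. Fix at most $p^{2t}$ subspaces, each of dimension at most $t$. With probability at least $1-C/p$, every unit vector $a$ in any of them satisfies

$$\Big|\|a^\top(M+E)\|^2-\operatorname{tr}\Omega-\|a^\top M\|^2\Big|\le\tfrac12\|a^\top M\|^2+C\sigma^2\kappa(t).$$

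*Proof.* Inequality (A1) with $x=4t\ell$ and a union bound over nets give $|\|a^\top E\|^2-\operatorname{tr}\Omega|\le C\sigma^2\kappa(t)$ for all such $a$.

For each subspace, let the columns of $Q$ be an orthonormal basis of its image under $M^\top$. There are at most $t$ columns, so the same argument applied to $EQ$ gives $\|a^\top EQ\|^2\le C\sigma^2t\ell$. The cross term is therefore at most

$$2\|a^\top M\|\,\|a^\top EQ\|\le\tfrac12\|a^\top M\|^2+C\sigma^2t\ell.\qquad∎$$

Write $x_j=X_{-j}\gamma_j+\eta_j$, where $\gamma_j=-\Theta_{-j,j}/\theta_{jj}$. Then $\|\gamma_j\|\le L^2$, and $\eta_j\sim N(0,I/\theta_{jj})$ is independent of $X_{-j}$.

**Lemma A.3.** Let $\hat S$ be any set determined by the pilot samples, with $|\hat S|=o(n)$. With probability tending to one, (5) is feasible for every $j$. The claims about $\tau_j$ in Theorem 1 hold.

*Proof.* Condition on the pilots and put $w_j=(I-P_{\hat S\setminus\{j\}})\eta_j$. By (A1), $\|w_j\|^2$ and $\|\eta_j\|^2$ equal $(1+o_P(1))N/\theta_{jj}$ uniformly in $j$. With probability tending to one, all $\|x_i\|^2$ and $\|X_{-j}\gamma_j\|^2$ are at most $2LN$.

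Given $X_{-j}$ satisfying these bounds, the variables $w_j^\top x_i$ for $i\ne j$ and $w_j^\top X_{-j}\gamma_j$ are centered Gaussian with variance at most $2L^2N$. Each exceeds $L\sqrt{12N\ell}$ in absolute value with probability at most $2p^{-3}$. A union bound gives $w_j^\top x_j=(1+o_P(1))N/\theta_{jj}$ uniformly, and shows that $w_j/(w_j^\top x_j)$ is feasible. This proves the upper bound on $\tau_j$.

For the lower bound, feasibility gives

$$1=z_j^\top x_j\le\tau_j\|\eta_j\|+\lambda\sqrt{s_j}\,\|\gamma_j\|.$$

The last term tends to zero when $s_j\ell=o(n)$. ∎

### A.2 Proof of Proposition 1

We omit the superscript $(1)$. We may assume $A\cap S_0=\varnothing$ and $|A|=s$. Order the rows outside $S_0\cup A$ by decreasing norm, and divide them into consecutive blocks $I_0,I_1,\dots$ of size $s$, the last possibly smaller. Each row in $I_i$ has norm at most the average row norm in $I_{i-1}$. Hence $\sum_{i\ge1}\|B^{I_i}\|_F\le R/\sqrt s$.

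Put $A'=A\cup I_0$, and let $W$ be $B$ with the rows in $S_0\cup A'$ set to zero. Lemma A.1 with $S=S_0$ and $t=4s$, applied block by block, gives

$$\|W\|_F^2\le R^2/s,\qquad\|(I-P_{S_0})XW\|_F^2\le CmR^2/s.\tag{A2}$$

For $S\in\mathcal S$ and $u\in\mathbb R^q$, the vector $(I-P_S)X_{A'}B^{A'}u$ equals $(I-P_{S_0})X_{S_0^c}\delta$ for a $4s$-sparse $\delta$ that agrees with $Bu$ on $A'\setminus S$. The same lemma therefore gives

$$\|(I-P_S)X_{A'}B^{A'}u\|^2\ge cm\|B^{A'\setminus S}u\|^2.\tag{A3}$$

**Part 1: the operator norm.** There are at most $p^{4s}$ projections $P=P_{S\cup J}-P_S$ in (4), each of rank $2s$ almost surely. Lemma A.2, applied conditionally on $X$, shows that all of them satisfy

$$\tfrac12\|PXB\|_{\rm op}^2-C\sigma^2\kappa(s)\le\|PY\|_{\rm op}^2-\operatorname{tr}\Omega\le\tfrac32\|PXB\|_{\rm op}^2+C\sigma^2\kappa(s).$$

For $S=S_0\cup A'$ we have $PXB=P(I-P_{S_0})XW$ for every $J$. The minimality of $\hat S$ and (A2) thus imply, for every admissible $J$,

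$$\|(P_{\hat S\cup J}-P_{\hat S})XB\|_{\rm op}^2\le C\{\sigma^2\kappa(s)+mR^2/s\}.$$

Choose $J\supset A'\setminus\hat S$. The matrix on the left then equals $(I-P_{\hat S})X_{A'}B^{A'}+(P_{\hat S\cup J}-P_{\hat S})XW$. Now (A2) and (A3) bound $\|B^{A'\setminus\hat S}\|_{\rm op}$. Adding $\|W\|_F$ proves the first claim.

**Part 2: the Frobenius norm.** With $M_S=(I-P_S)XB$,

$$\|(I-P_S)Y\|_F^2=\|M_S\|_F^2+2\langle M_S,E\rangle+\|(I-P_{S_0})E\|_F^2-\|(P_S-P_{S_0})E\|_F^2.$$

Gaussian tails, (A1) and a union bound over $\mathcal S$ give

$$2|\langle M_S,E\rangle|\le\tfrac12\|M_S\|_F^2+C\sigma^2s\ell,\qquad\Big|\|(P_S-P_{S_0})E\|_F^2-2s\operatorname{tr}\Omega\Big|\le C\sigma^2s\kappa(1).$$

Comparing $\tilde S$ with $S_0\cup A'$ yields $\|M_{\tilde S}\|_F^2\le C\{\sigma^2s\kappa(1)+mR^2/s\}$. The second claim follows from (A2) and from (A3) summed over a basis of $\mathbb R^q$. ∎

### A.3 Proof of Theorem 1

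Since $z_j^\top x_j=1$, the decomposition holds with

$$\Lambda_{j\cdot}=\sqrt n\,z_j^\top E,\qquad\Delta_{j\cdot}=\sqrt n\sum_{i\ne j}(z_j^\top x_i)b^i.$$

The vector $z_j$ is $\mathcal F$-measurable and $E$ is independent of $\mathcal F$. This proves Part a.

When (5) is feasible, only indices outside $\hat S$ contribute to $\Delta_{j\cdot}$. Separating those in $A$ from the rest gives

$$\|\Delta\|_{2,\infty}\le\sqrt n\,\lambda\big(\sqrt s\,\|B^{\hat S^c}\|_{\rm op}+R\big).\tag{A4}$$

As $\sqrt n\lambda\le C\sqrt\ell$, Part b follows from Proposition 1 and Lemma A.3. ∎

### A.4 Proof of Theorem 2

The decomposition is obtained as in Section A.3. Put $H=B^{S^c}$, $\gamma=(\gamma_j)_{S^c}$ and $\xi^2=\sigma^2\kappa(k)/m$. Apply Proposition 1 to $B$, and its second claim also to the single-response regression of $x_j$ on the other predictors. With probability tending to one,

$$\|H\|_{\rm op}^2\le C\sigma^2\kappa(s)/m,\qquad\|H\|_F^2\le C\sigma^2s\kappa(1)/m=o(\sigma^2\sqrt r),\qquad\|\gamma\|\le\varrho.$$

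Condition on a first pilot sample satisfying these bounds. Since $k\le s$, we have $k\ell\,\kappa(s)\le s\ell\,\kappa(k)$. Therefore

$$\|H\|_F^2+k\ell\|H\|_{\rm op}^2\le C\sigma^2\kappa(k).\tag{A5}$$

**Part 1: $f$ approximates the squared bias.** Put $N'=N-|S|+1$ and $\varphi(\delta)=\|\delta^\top\Psi^\top\Psi H\|/N'$. Let $\Gamma'$ be the block of $\Gamma_{S\setminus\{j\}}$ indexed by $S^c$. Gaussian conditioning on predictor $j$ gives

$$\Gamma'-\Gamma_S=\Gamma'\gamma\gamma^\top\Gamma'/(\Gamma_{S\setminus\{j\}})_{jj},$$

so $\|\Gamma'-\Gamma_S\|_{\rm op}\le Ck\ell/m$. Apply Lemma A.1 to the second pilot and to the main sample, and use (A5). With probability tending to one, all $2k$-sparse $\delta$ satisfy

$$\big|\varphi(\delta)-\|\delta^\top V^\top VH\|/d\big|\le C\xi\|\delta\|.$$

The quantity $d^{-1}\|(I-P_S^{(2)})Y^{(2)}\|_F^2$ is the average squared norm of $d$ independent $N(0,\Omega+H^\top\Gamma_SH)$ vectors. By Chebyshev's inequality it equals $\operatorname{tr}\Omega+o_P(\sigma^2\sqrt r)$. Now apply Lemma A.2 with $a=V\delta/\|V\delta\|$ and $M=X^{(2)}B$, noting that $V^\top M=V^\top VH$. With probability tending to one, all $2k$-sparse $\delta$ satisfy

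$$\tfrac14\varphi(\delta)^2-C\xi^2\|\delta\|^2\le f(\delta)\le3\varphi(\delta)^2+C\xi^2\|\delta\|^2.\tag{A6}$$

**Part 2: the remainder.** By (A6), the pair $(2\Psi H,C\xi^2)$ is feasible in (6) for large $n$. Since $\mathbb E\|\Psi H\|_F^2\le LN\|H\|_F^2$,

$$\|\hat U\|_F^2+N^2\varrho^2\hat\zeta=O_P(Q_n),\qquad Q_n:=N\|H\|_F^2+N^2\varrho^2\xi^2.$$

Write $\psi=\Psi\gamma+w$, where $w=(I-P_{S\setminus\{j\}})\eta_j$. The matrices $\hat U$, $\Psi H$ and $P_{S\setminus\{j\}}$ depend only on the pilots and $X_{-j}$, so they are independent of $\eta_j$. Hence

$$\|w^\top\hat U\|^2+\|w^\top\Psi H\|^2=O_P(Q_n).$$

The vector $\delta=\hat\gamma-\gamma$ is $2k$-sparse with $\|\delta\|\le2\varrho$. Because $\gamma$ is a competitor in the definition of $\hat\gamma$, we have $\|\delta^\top\Psi^\top\hat U\|\le2\|w^\top\hat U\|$. Combining (6) with the lower bound in (A6) gives $N^2\varphi(\delta)^2=O_P(Q_n)$. Thus $\tilde z=\psi-\Psi\hat\gamma=w-\Psi\delta$ satisfies $\|\tilde z^\top\Psi H\|^2=O_P(Q_n)$.

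By Lemma A.1, $\|\Psi\delta\|^2+\|\Psi\gamma\|^2\le CN\varrho^2=o(N)$ with probability tending to one. So both $\|\tilde z\|^2$ and $\tilde z^\top x_j=\tilde z^\top\psi$ equal $(1+o_P(1))N/\theta_{jj}$, which gives the limit of $N\tau_j^2$. Finally,

$$\|\Delta_{j\cdot}\|=\sqrt n\,\|\tilde z^\top\Psi H\|/|\tilde z^\top x_j|=O_P(\|H\|_F+\sqrt n\,\varrho\,\xi),$$

which is (8). ∎

### A.5 Proof of Corollary 1

Rescale so that $\|\Omega\|_F=\sigma^2\sqrt r=1$, and let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega$. We use three facts about $g\sim N(0,\Omega)$.

(i) For every $\mu$ and $\epsilon\le1$, the variable $\|g+\mu\|^2$ lies in a given interval of length $\epsilon$ with probability at most $C\sqrt\epsilon$. If $\omega_1\ge1/2$, this follows by conditioning on all eigen-coordinates but the first. Otherwise its characteristic function has modulus at most $\prod_i(1+4\omega_i^2x^2)^{-1/4}\le(1+x^2)^{-1}$, so its density is bounded.

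(ii) Suppose $\|\mu\|=O(1)$, and $\xi$ is independent of $g$ with $\|\xi\|=o_P(1)$. Then $\|g+\mu+\xi\|^2-\|g+\mu\|^2=o_P(1)$, because $\operatorname{Var}(\langle g,\xi\rangle\mid\xi)\le\|\xi\|^2$.

(iii) Every subsequence has a further subsequence on which each $\omega_i$ converges to some $\bar\omega_i$. Along it, the Lindeberg theorem applied to the small eigenvalues shows that $\|g\|^2-\operatorname{tr}\Omega$ converges in law to

$$\sum_i\bar\omega_i(Z_i^2-1)+\Big\{2\Big(1-\sum_i\bar\omega_i^2\Big)\Big\}^{1/2}Z_0,$$

with independent standard normal $Z_i$. The support of this law is an interval, so its quantiles are unique.

Put $H=B^{S^c}$. Then $\|H\|_F=o_P(1)$. For Theorem 1 this follows from $\|H\|_F\le\sqrt s\|H\|_{\rm op}+R$ and Proposition 1. For Theorem 2 it was shown in Section A.4.

Given the pilots, the vectors $a_i^\top Y$ are independent $N(0,\Omega+H^\top\Gamma_SH)$. By (i), (ii) and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of their squared norms is uniformly within $o_P(1)$ of that of $\|g\|^2$. By (iii), $\hat c_\alpha-c_\alpha=o_P(1)$.

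Finally,

$$(\hat b^j-b)/\tau_j=g+\hat\theta_{jj}^{-1/2}\{\sqrt n(b^j-b)+\Delta_{j\cdot}\},\tag{A7}$$

where $g=z_j^\top E/\tau_j\sim N(0,\Omega)$ is independent of $\mathcal F$. Also $\hat\theta_{jj}\ge n/\|x_j\|^2\ge c$ with probability tending to one. The second term in (A7) is $\mathcal F$-measurable. It is $o_P(1)$ when $b=b^j$, and it is $\mu+o_P(1)$ under the additional assumptions. Facts (i) and (ii) prove both claims. ∎

### A.6 Proof of Theorem 3

**Part 1: upper bound.** Take $m=\lfloor n/4\rfloor$. Use Theorem 1 if $s\le s^*$, and Theorem 2 otherwise. Then $\|\Delta_{j\cdot}\|=O_P(\sqrt n\rho_n)$, and $c\le\hat\theta_{jj}\le C$ with probability tending to one. Let $\hat\mu$ be the second term in (A7) at $b=0$. Then

$$\|\hat b^j\|^2/\tau_j^2-\operatorname{tr}\Omega=\|\hat\mu\|^2+O_P(\sigma^2\sqrt r+\sigma\|\hat\mu\|).$$

This statistic is $O_P(n\rho_n^2)$ under the null. If $\rho/\rho_n\to\infty$, it exceeds $cn\rho^2$ with probability tending to one under the alternative. Rejecting when it exceeds $n\rho\rho_n$ proves the claim.

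**Part 2: the priors.** Take $j=1$, $\sigma=1$ and $\Omega=\operatorname{diag}(\omega_i)$ with $\omega_1=1$. By passing to subsequences, it suffices to treat each term of $\rho_n$ separately. We combine a joint perturbation of the design and the coefficients, as in Ref. [3], with a weighted sign prior, as in Ref. [17].

Let $u$ have entries $\pm\omega_i/\sqrt r$ with independent uniform signs, so that $\|u\|=1$. Primes denote independent copies. The variable $w=u^\top\Omega^{-1}u'$ is a sum of independent terms $\pm\omega_i/r$. Hence

$$\mathbb Ee^{xw}\le e^{x^2/(2r)}.\tag{A8}$$

Put $t=\min(s-1,s^*)\ge k/2$, $\epsilon=(1-2\nu)/20$ and $a^2=\epsilon t\ell/n\to0$. Let $T$ be a uniform $t$-subset of $\{2,\dots,p\}$. Put $v=\mathbf 1_T/\sqrt t$ and $h=v^\top v'$. The overlap $th=|T\cap T'|$ is hypergeometric, so its moment generating function is at most the corresponding binomial one [18, Theorem 4]. Therefore

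$$1\le\mathbb E\,p^{5\epsilon th}\le\exp\{t^2p^{5\epsilon}/(p-1)\}\to1.\tag{A9}$$

For $\beta>0$, generate each observation by

$$x_1\sim N(0,1),\qquad x_{-1}=\xi+a\,v\,x_1,\qquad y=\beta\,(v^\top\xi)\,u+e,\tag{A10}$$

where $\xi\sim N(0,I_{p-1})$ and $x_1,\xi,e$ are independent. Here $B$ has $t+1$ nonzero rows and $\|b^1\|=a\beta$. The precision matrix has quadratic form $x_1^2+\|x_{-1}-avx_1\|^2$. Its rows have at most $t$ nonzero off-diagonal entries, and its eigenvalues tend to one. So (A10) belongs to $\mathcal M$ for large $n$.

From here on, $X$ and $Y$ contain all $n$ observations, and $\mathbb P_0$ has $B=0$ and $\Sigma=I$. In each case below we show that the total variation distance between a null mixture and an alternative mixture tends to zero.

**Part 3: the first term.** Take $\Sigma=I$ and let $b^1=\rho u^\top$ be the only nonzero row. Condition on $X$ with $\|x_1\|^2\le2n$. By (A8), the mixture likelihood ratio has second moment

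$$\mathbb E\exp(\rho^2\|x_1\|^2w)\le\exp(2n^2\rho^4/r).$$

This tends to one when $\rho=o(r^{1/4}/\sqrt n)$.

**Part 4: the third term.** Use (A10) with $\beta^2=\epsilon\sqrt{rt\ell}/n$, so that $\|b^1\|=\epsilon r^{1/4}(t\ell)^{3/4}/n$. Put $\zeta_T=X_{-1}v-ax_1$. The likelihood ratio of the design relative to $\mathbb P_0$ is

$$L_T=\exp(a\,x_1^\top X_{-1}v-a^2\|x_1\|^2/2).$$

Let $G_T=\{\|x_1\|^2\le2n,\ \|\zeta_T\|^2\le2n\}$. Let $\tilde L$ be the prior average of the full likelihood ratio multiplied by $\mathbf 1_{G_T}$. Under (A10), $x_1$ and $\zeta_T$ are standard Gaussian, so $\mathbb E_0\tilde L\to1$. Integrating over $Y$ and using (A8) gives

$$\mathbb E_0\tilde L^2\le\mathbb E_{T,T'}\mathbb E_0\Big[L_TL_{T'}\mathbf 1_{G_T}\exp\{\beta^4\langle\zeta_T,\zeta_{T'}\rangle^2/(2r)\}\Big].$$

Given $x_1$, the product $L_TL_{T'}$ is $\exp(a^2h\|x_1\|^2)$ times the likelihood ratio of the shift $X_{-1}=\Xi+ax_1(v+v')^\top$, with $\Xi$ standard Gaussian. Under this shifted law,

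$$\zeta_T=\Xi v+ahx_1,\qquad\zeta_{T'}=h\zeta_T+ah(1-h)x_1+\sqrt{1-h^2}\,g,$$

where $g$ is standard Gaussian and independent of $(x_1,\zeta_T)$. On $G_T$ it follows that $|\langle\zeta_T,\zeta_{T'}\rangle|\le4nh+\sqrt{2n}\,|Z|$, with $Z$ an independent standard normal variable. Consequently

$$\mathbb E_0\tilde L^2\le\mathbb E\exp\{2\epsilon t\ell h+16\epsilon^2t\ell h^2+2\epsilon^2(t\ell/n)Z^2\}\le(1+o(1))\,\mathbb E\,p^{5\epsilon th}\to1.$$

Hence $\mathbb E_0|\tilde L-1|\to0$. The truncation removes vanishing mass, so the total variation distance tends to zero.

**Part 5: the second term.** We first record a calculation that is also used in Section A.7. For symmetric $K,K'$ of operator norm less than one, Gaussian integration gives

$$\mathbb E[L_KL_{K'}]=\det(I-KK')^{-n/2}.\tag{A11}$$

Here $L_K$ is the likelihood ratio of $n$ draws from $N(0,I+K)$ relative to $N(0,I)$, and the expectation is under the latter.

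In model (A10), the vector $(x,\Omega^{-1/2}y)$ has covariance $I+K$, where

$$K=\Phi K_0\Phi^\top,\qquad K_0=\begin{pmatrix}0&a&0\\a&a^2&\beta\\0&\beta&\beta^2\end{pmatrix}.$$

The columns of $\Phi$ are the first coordinate vector, $v$ and $\Omega^{-1/2}u$, each placed in its own block of coordinates. Thus $\Phi^\top\Phi'=G:=\operatorname{diag}(1,h,w)$. The nonzero eigenvalues of $KK'$ are the squares of those of $G^{1/2}K_0G^{1/2}$, where the square root may be complex. By Schur's inequality, the sum of their moduli is at most

$$\|G^{1/2}K_0G^{1/2}\|_F^2\le F:=3a^2h+2\beta^2h|w|+\beta^4w^2.\tag{A12}$$

Now fix $u$ to be the first coordinate vector and take $\beta=a$, so that $\|b^1\|=\epsilon t\ell/n$. Divide the first response by $\sqrt{1+\beta^2}$. This makes the last diagonal entry of $K_0$ zero and decreases the entries $\beta$. So (A12) holds with $F=5a^2h=o(1)$. Relative to the standard Gaussian law of the rescaled data, the mixture has second moment at most

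$$\mathbb E(1-F)^{-n/2}\le\mathbb Ee^{nF}=\mathbb E\,p^{5\epsilon th}\to1.$$

The same bound holds for the null mixture obtained by setting $a=0$ in (A10) and keeping $\beta$. Both mixtures approach the same law in total variation, so they approach each other. ∎

### A.7 Proof of Theorem 4

**Part a.** Consider one batch and condition on the earlier ones. Since $|S|=O(s\ell)=o(m/\ell)$, the residual dimension satisfies $d\asymp m/\ell$ and $s\ell=o(d)$. Put

$$H=B^{S^c},\qquad M=\Gamma_SH,\qquad\pi(S)=\operatorname{tr}(H^\top\Gamma_SH),\qquad\xi=\{\sigma^2\kappa(1)+\ell\|H\|_F^2\}/d.$$

Apply Lemmas A.1 and A.2 with $t=1$. With probability at least $1-C/p$, every $i\notin S$ satisfies

$$c\|M_{i\cdot}\|^2-C\xi\le d^{-1}\Big\{\frac{\|v_i^\top Y\|^2}{\|v_i\|^2}-\operatorname{tr}\Omega\Big\}\le C\|M_{i\cdot}\|^2+C\xi.$$

Let $A'\subset S^c$ be a set of size $s$ containing the nonzero rows of $H$. Then $\|M^{A'}\|_F\ge\|H\|_F/L$. The selected set $J$ has total score at least that of $A'$, so $\|M^J\|_F^2\ge c\|H\|_F^2-Cs\xi$. Gaussian conditioning gives

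$$\pi(S)-\pi(S\cup J)=\operatorname{tr}\{(M^J)^\top((\Gamma_S)_{JJ})^{-1}M^J\}\ge\|M^J\|_F^2/L.$$

As $s\ell=o(d)$, we obtain $\pi(S\cup J)\le(1-c)\pi(S)+C\sigma^2s\kappa(1)/d$.

This inequality holds in all batches with probability $1-O(\ell/p)$. Initially $\pi(\varnothing)\le L\sigma^2p^{2a_0}$. If $C_2\ge(2a_0+1)/c$, the final set therefore satisfies $\|H\|_F^2\le C\sigma^2s\ell\,\kappa(1)/m$, where $C$ now depends on $C_2$ too. Apply (A4) and Lemma A.3. Since $\kappa(1)\le2\ell\sqrt r$, the proof of Corollary 1 applies when $s^2\ell^3=o(m)$.

**Part b.** Normalize as in Section A.6, and let $\mathbb P_1$ be the mixture (A10) with

$$\beta^2=\epsilon\sqrt r\,\min\{t\ell/(n\sqrt D),\ n^{-1/2}\}.$$

Then $\rho=a\beta$ satisfies

$$n\rho^2/\sqrt r=\epsilon^2\min\{(t\ell)^2/(n\sqrt D),\ t\ell/\sqrt n\}\to\infty.$$

Let $H_\iota$, indexed by multi-indices $\iota$, be the orthonormal Hermite polynomials of the whitened data under $\mathbb P_0$. By Cauchy–Schwarz, it suffices to prove

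$$\mathcal N:=\sum_{|\iota|\le D}(\mathbb E_1H_\iota)^2\le2.$$

We use the generating function method for spiked Wishart models [19]. For $x\sim N(0,I+K)$ we have $\mathbb E\exp(z^\top x-\|z\|^2/2)=\exp(z^\top Kz/2)$. Hence $\mathbb E_KH_\iota$ vanishes for odd $|\iota|$, and it is a homogeneous polynomial of degree $i$ in $K$ when $|\iota|=2i$. Apply Parseval's identity and (A11) to small multiples of $K$ and $K'$. This shows that $\sum_{|\iota|=2i}\mathbb E_KH_\iota\,\mathbb E_{K'}H_\iota$ is the coefficient of $x^i$ in

$$\det(I-xKK')^{-n/2}=\exp\Big\{\frac n2\sum_{l\ge1}\frac{x^l\operatorname{tr}\{(KK')^l\}}l\Big\}.$$

By (A12), $|\operatorname{tr}\{(KK')^l\}|\le F^l$. The coefficient is thus bounded in absolute value by that of $(1-xF)^{-n/2}$, which is at most $(nF)^i/i!$ for $i\le n/2$.

Put $W=\sqrt r\,|w|$. Its even moments are at most those of a standard normal variable, and

$$nF\le3\epsilon t\ell h+2\epsilon t\ell h\,W/\sqrt D+\epsilon^2W^2.$$

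Therefore

$$\mathcal N\le\mathbb E\Big[p^{3\epsilon th}\,e^{\epsilon^2W^2}\sum_{i\le D/2}\frac{(2\epsilon t\ell h\,W/\sqrt D)^i}{i!}\Big].$$

For $i\le D/2$ we have $\mathbb EW^{2i}\le D^i$. Given $h$, the sum thus has $L^2$ norm at most $p^{2\epsilon th}$. Also $\mathbb Ee^{2\epsilon^2W^2}\le(1-4\epsilon^2)^{-1/2}$. Cauchy–Schwarz and (A9) give

$$\mathcal N\le(1-4\epsilon^2)^{-1/4}\,\mathbb E\,p^{5\epsilon th}\le2$$

for large $n$. ∎
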